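# Few-Shot Adversarial Low-Rank Fine-Tuning of Transformers from Polylogarithmically Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial fine-tuning with Low-Rank Adaptation (LoRA) makes vision-language models such as CLIP more robust from a few labeled images, although the adapters have far more parameters than there are images. Existing generalization bounds for this setting grow with the width of the model or linearize it. We prove a bound for the nonlinear model in which the width appears only inside logarithms.

Consider a frozen transformer of width $d$ with smooth activations and bounded spectral and activation norms. Let it carry rank-$r$ adapters of bounded Frobenius norm on any of its matrices. We give an algorithm that converts any such adapter, however it was trained, into a Gaussian distribution over rank-$r$ adapters. For fixed depth, norms and margin, the robust test error of this distribution exceeds the adapter's robust margin error on $N$ training images by $O\big(\sqrt{r\log^3(Nd)/N}\big)$. This holds for every perturbation set.

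Passing to a distribution is necessary. On a model with CLIP's cosine head, every learner that returns a single adapter needs $\Omega(d)$ examples under $\ell_\infty$ attack. Without an attack, we show that every single adapter generalizes from polylogarithmically many examples.

## 1 Introduction

Vision-language models (VLMs) such as CLIP (Radford et al., 2021) classify an image by comparing its embedding with the embeddings of class descriptions. They are often adapted to a new task from a few examples per class. LoRA (Hu et al., 2022) does this by adding a trainable low-rank product to each frozen weight matrix, and it works well in the few-shot regime (Zanella & Ben Ayed, 2024).

The adapted models can still be fooled by small input perturbations. Ghiasvand et al. (2025) combined LoRA with adversarial training (Madry et al., 2018) in AdvCLIP-LoRA. With rank-two adapters in both encoders, they obtained robustness on unseen images from as little as one image per class. Their theorem concerns stationarity of the training objective. It leaves open whether so few images can determine a robust model.

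Available theory has two limitations here. **(i)** Bounds for nonlinear models count parameters or use norms that hide a power of the width $d$, so they ask for more examples than the model has hidden dimensions. The width-free bounds that we know of apply to linearized models, to a single hidden layer, or to networks whose entire weights are small in Frobenius norm. **(ii)** The optimal results for robust learning are linear in the VC dimension (Montasser, 2026; Hanneke & Shaeiri, 2026), which can be of order $d$ already at rank one.

We remove both limitations. Our main observation is that a frozen smooth transformer, on any given input, depends on its adapters essentially through a short list of bounded quadratic forms. A Gaussian distribution can be made to match these forms on all attacked training images in polylogarithmically many steps. Table 1 summarizes the consequences.

| | Single adapter | Distribution over adapters |
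|---|---|---|
| Clean | $\widetilde O(r)$ (Theorem 4.2) | $\widetilde O(r)$ (Theorem 4.1) |
| Under attack | $\Omega(d)$ (Theorem 5.1) | $\widetilde O(r)$ (Theorem 4.1) |

*Table 1: Number of examples needed for small constant error when some adapter has constant margin. Depth and norm bounds are fixed, and $\widetilde O$ hides logarithms of the model size.*

Our contributions are the following.

- We introduce MomentLoRA, which post-processes any trained adapter, and prove a robust margin bound for it that is polylogarithmic in the width. Both factors may be trained in all layers of both encoders. We assume no convexity in the weights and no concavity in the perturbation.
- We prove a uniform clean margin bound for single adapters. To our knowledge, even this bound is new for deep networks with frozen weights controlled only in spectral norm.
- We prove an exponential separation between single adapters and distributions over adapters under attack.
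- We use locally decodable codes to show that our smoothness assumption cannot be dropped.

## 2 Preliminaries and Related Work

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\langle M,X\rangle=\operatorname{tr}(M^\top X)$. All maps and events are assumed measurable.

### 2.1 Few-Shot Classification with VLMs

A model with trainable parameters $\theta$ assigns logits $f_1(\theta;x),\dots,f_K(\theta;x)$ to an image $x$. In CLIP these are scaled cosine similarities. The margin on an example $\xi=(x,y)$ is
$$g(\theta;x,y)=f_y(\theta;x)-\max_{y'\ne y}f_{y'}(\theta;x).$$
The support set consists of $N\ge3$ independent examples $\xi_i\sim\mathcal D_i$, and the test distribution is $\mathcal D=\frac1N\sum_i\mathcal D_i$. This covers both i.i.d. sampling and a fixed number of shots per class.

### 2.2 Low-Rank Adapters

LoRA replaces frozen matrices $W_l$ by $W_l+B_lA_l$, where $B_l$ has $r$ columns and $A_l$ has $r$ rows. Like Ghiasvand et al. (2025), we consider bounded factors:
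$$\sum_l\big(\|A_l\|_F^2+\|B_l\|_F^2\big)\le R^2.$$
Let $\theta\in\mathbb R^p$ list the entries of all factors divided by $R$, followed by one unused coordinate. By choosing that coordinate, we represent every admissible adapter by a unit vector $\theta$.

### 2.3 Robust Error

Fix any nonempty set $\Delta$ of perturbations. The robust margin error of an adapter on the support set is
$$\widehat{\operatorname{err}}_\gamma(\theta)=\frac1N\,\#\{i:\ g(\theta;x_i+\delta,y_i)\le\gamma\text{ for some }\delta\in\Delta\}.$$
A distribution $\mu$ over adapters *fails* at $(z,y)$ if $\Pr_{\theta\sim\mu}[g(\theta;z,y)\le0]>1/N$. Its robust error is
$$\operatorname{err}(\mu)=\Pr_{(x,y)\sim\mathcal D}[\mu\text{ fails at }(x+\delta,y)\text{ for some }\delta\in\Delta].$$
For a point mass, this is the usual robust error. In general it controls two predictors:

- The plurality vote of $\mu$ is a deterministic classifier with worst-case robust error at most $\operatorname{err}(\mu)$.
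- Drawing one fresh adapter for each query gives error at most $\operatorname{err}(\mu)+1/N$ against any adversary who knows $\mu$ but not the draw.

An *attack* is a deterministic map $\mathcal A(\mu,\xi)\in\Delta$, fixed before sampling. Let $\operatorname{err}_{\mathcal A}(\mu)$ be the probability that $\mu$ fails at $(x+\mathcal A(\mu,\xi),y)$. The attack is *complete* if it finds a failure whenever one exists. In that case $\operatorname{err}_{\mathcal A}=\operatorname{err}$.

## 3 Proposed Algorithm

### 3.1 Gaussian Adapters and Quadratic Tests

Write $w=(1,\theta)\in\mathbb R^{1+p}$, and let $e_0$ be the first basis vector. A *moment matrix* is a matrix $X\succeq0$ with $X_{00}=1$ and $\operatorname{tr}X=2$. By the Schur complement criterion, it has the form
$$X=\begin{pmatrix}1&m^\top\\ m&\Sigma+mm^\top\end{pmatrix},\qquad\Sigma\succeq0,\qquad\|m\|^2+\operatorname{tr}\Sigma=1.$$
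Thus $X=\mathbb E\,ww^\top$ when $\theta$ is drawn from $\mu_X=\mathcal N(m,\Sigma)$.

A *test* is a symmetric matrix $M$ with $\|M\|\le1$. Given $X$, we say that $\theta$ *passes* $M$ at tolerance $\tau$ if
$$|w^\top Mw-\langle M,X\rangle|\le\tau.$$
For each input $z$, Lemma B.1 constructs a list of tests $\mathcal T(X,z)$ in one pass through the network. All adapters that pass these tests have nearly the same logits at $z$.

### 3.2 The MomentLoRA Algorithm

The algorithm maintains $X=e^Z$. Let $\Pi=e_0e_0^\top$. For symmetric $Z$, define $\mathcal P(Z)=Z+a\Pi+b(I-\Pi)$, where $(a,b)$ minimizes
$$\operatorname{tr}\exp\big(Z+a\Pi+b(I-\Pi)\big)-a-b.\tag{1}$$
Then $e^{\mathcal P(Z)}$ is a moment matrix (Lemma B.2). For a unit vector $\omega\in\mathbb R^p$, let $M_\omega$ be the symmetric part of $e_0(0,\omega^\top)$. It tests the size of $\langle\omega,\theta-m\rangle$. All ties are broken by fixed rules.

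> **Algorithm 1: MomentLoRA**
>
> **Require:** support set, trained adapter $\hat\theta$ with $\|\hat\theta\|=1$, attack $\mathcal A$, tolerance $\tau\in(0,1]$.
>
> 1. Set $\hat w=(1,\hat\theta)$ and $Z=\operatorname{diag}(0,-(\log p)I_p)$.
> 2. Set $X=e^Z$ and $\mu=\mu_X=\mathcal N(m,\Sigma)$. Let $\omega$ be a top unit eigenvector of $\Sigma$.
> 3. Compute the attacked images $z_i=x_i+\mathcal A(\mu,\xi_i)$.
> 4. If $\hat\theta$ does not pass some $M\in\{M_\omega\}\cup\bigcup_i\mathcal T(X,z_i)$ at tolerance $\tau$, set $Z\leftarrow\mathcal P(Z\pm\frac\tau4M)$, using the sign of $\hat w^\top M\hat w-\langle M,X\rangle$. Go to line 2.
> 5. If $\|\Sigma\|>2\tau^2$, set $Z\leftarrow\mathcal P(Z-\frac18qq^\top)$, where $q=(-\langle\omega,m\rangle,\omega)$. Go to line 2.
> 6. Return $\mu$.

Apart from the attack, each round consists of linear algebra on matrices of polynomial size and the two-variable convex problem (1).

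The mean $m$ need not approach $\hat\theta$. The remainder $\hat\theta-m$ can have constant norm, and it affects attention scores and normalizations. The covariance reproduces those effects. Line 5 spreads the covariance over so many directions that no perturbation can exploit it.

## 4 Generalization Analysis

This section states our guarantees, which are proved in Appendix B. We first describe the models.

**Assumption 4.1.** *The logits are one-dimensional nodes of a fixed directed acyclic graph of depth $L\ge1$. Each node holds a vector. Source nodes are arbitrary functions of $x$ that do not depend on $\theta$. Every other node $v$ is computed from earlier nodes in one of four ways:*

1. *Frozen affine map: $v=c+\sum_iW_iu_i$, with $\|c\|+\sum_i\|W_i\|\le\kappa$. Here $c$ and $W_i$ may depend on $x$.*
2. *Activation: $v=\sigma(u)$ coordinatewise, with $\sigma(0)=0$ and $|\sigma'|,|\sigma''|\le\kappa$.*
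3. *Mixing: $v=\sum_i\alpha_i(s)u_i$, with scores $s_j=\langle u_j',u_j''\rangle$. The fixed map $\alpha$ satisfies $\|\alpha(s)\|_1\le\kappa$ and $\|\alpha(s)-\alpha(s')\|_1\le\kappa\|s-s'\|_\infty$ for all $s,s'$.*
4. *Adapter: $v=B_lA_lu$. An adapter may be used at any number of nodes.*

**Assumption 4.2.** *We have $\kappa\ge\max\{2,2R\}$, and every node has norm at most $\kappa$ for all clean and perturbed inputs and all $\|\theta\|\le2$.*

CLIP has this form, with separate nodes for each token and $L$ proportional to the number of blocks:

- An attention head is a mixing node, since softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ for any number of tokens.
- Layer normalization and embedding normalization consist of affine maps and a mixing node with the single score $\langle u,u\rangle$. As usual, the denominator is kept away from zero.
- GELU is an activation.
- A cosine logit is a mixing node that multiplies the constant $1$ by a scaled score, clipped to its natural range.

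The constant $\kappa$ accounts for the number of heads, the temperature and the lower bounds on denominators.

Define the *size* $S$ as the sum of $p$, $K$, the number of activation coordinates, the number of scores, and $r$ times the number of adapter nodes. For a transformer, $S$ is polynomial in the width, the depth, and the numbers of tokens and classes. Put
$$\Lambda=(2\kappa^2)^{2L}.$$

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. Fix an attack $\mathcal A$ and $\gamma,\zeta\in(0,1]$, and set*
$$\tau=\frac{\gamma}{40\Lambda\sqrt{r\log(4NS)}},\qquad\Gamma=25600\,\frac{r\Lambda^2}{\gamma^2}\log^3(4NS)+\log\frac1\zeta.$$
*With probability at least $1-\zeta$, the following holds simultaneously for all unit vectors $\hat\theta$. Algorithm 1 makes at most $\Gamma$ updates, and its output satisfies*
$$\operatorname{err}_{\mathcal A}(\mu)\le\widehat{\operatorname{err}}_\gamma(\hat\theta)+\sqrt{\frac{2\,\widehat{\operatorname{err}}_\gamma(\hat\theta)\,\Gamma}{N}}+\frac{3\Gamma}{N}.\tag{2}$$
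*If $\mathcal A$ is complete, the left side is the worst-case robust error $\operatorname{err}(\mu)$.*

**Remark 4.1.** The adapter may depend on the support set in any way. For example, it may be the output of AdvCLIP-LoRA. If it has robust margin greater than $\gamma$ on every support image, the error is at most $3\Gamma/N$. If it minimizes $\widehat{\operatorname{err}}_\gamma$, Hoeffding's inequality shows that $\mu$ is within $O(\sqrt{\Gamma/N})$ of the best population robust margin error, with probability at least $1-2\zeta$. Up to logarithms, the dependence on $\gamma$ and $N$ is that of clean linear classification.

**Remark 4.2.** A complete attack may be computationally intractable. With an efficient attack, such as projected gradient descent with a fixed seed, (2) bounds the test error under that attack.

Without an attack, no post-processing is needed.

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, let $\Delta=\{0\}$, and let the support set be i.i.d. Fix $\gamma,\zeta\in(0,1]$. With probability at least $1-\zeta$, every unit vector $\theta$ satisfies*
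$$\Pr_{\mathcal D}[g(\theta;x,y)\le0]\le\widehat{\operatorname{err}}_\gamma(\theta)+C\sqrt{\frac{r\Lambda^2\gamma^{-2}\log^2(8NS)+\log(2/\zeta)}{N}},$$
*where $C$ is an absolute constant.*

**Remark 4.3.** As in other bounds based on products of norms, $\Lambda$ is exponential in the depth. We do not claim useful numerical certificates for current checkpoints. Also, $\kappa$ bounds Euclidean norms, so activations of norm $\sqrt d$ bring the width back through $\kappa$. Proposition 5.1 shows that some restriction of this kind is necessary.

## 5 Lower Bounds

The results of this section are proved in Appendix C.

### 5.1 Comparison with a Single Adapter

One might hope to replace $\mu$ by a single well-chosen adapter, for example by regularizing the training objective. No such method works in general.

**Theorem 5.1.** *There are absolute constants $c,\gamma_0,\kappa,L>0$ with the following property. Let $d$ be sufficiently large, let $0<\epsilon<1/2$, and let $\Delta=\{\delta:\|\delta\|_\infty\le\epsilon\}$. There is a two-class model with cosine logits and one adapted $d\times d$ matrix that satisfies Assumptions 4.1 and 4.2 with $r=1$ and $S=O(d)$. Its frozen image encoder reads $O(d)$ pixels and runs in polynomial time. There is also a family of distributions such that:*

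1. *Each distribution is classified with robust margin greater than $\gamma_0$ by an admissible rank-one adapter.*
2. *Suppose a possibly randomized learner sees $N\le cd$ i.i.d. examples and returns one weight matrix, of any rank and norm. Then on some distribution in the family, its robust error is at least $1/4$ with probability at least $1-2^{-cd}$.*

On the same family, minimizing $\widehat{\operatorname{err}}_{\gamma_0}$ and running Algorithm 1 with a complete attack gives robust error $O(\log^3(Nd)/N)$ with high probability. The gap in sample complexity is therefore between $O(\log^3d)$ and $\Omega(d)$.

### 5.2 Ablation of the Smoothness Assumption

**Proposition 5.1.** *Remove the bound on $\sigma''$ from Assumption 4.1. For every sufficiently large $k$, there is a model with $r=1$, absolute constants $\kappa$ and $L$, and size*
$$S\le\exp\exp O\big(\sqrt{\log k\,\log\log k}\big)$$
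*with the following property. Even without an attack, every learner given $N\le k/2$ i.i.d. examples has expected error at least $1/4$ on some distribution that an admissible adapter classifies with margin $1$.*

Here $k$ eventually exceeds every fixed power of $\log S$. The model uses an input-dependent frozen matrix, as Assumption 4.1 permits. After rescaling, it has a fixed smooth activation and hidden vectors of norm $O(\sqrt d)$.

## 6 Conclusion

For frozen smooth transformers with bounded norms, robust low-rank adaptation is possible from a number of examples that is linear in the rank and polylogarithmic in the width. This holds for every perturbation set and needs no linearization. In general the learner must return a distribution over adapters, although a single adapter suffices on clean data. Two questions remain open: whether $\Lambda$ can be replaced by sensitivities measured on the support set, and which pretrained encoders admit a few-shot robust guarantee for a single adapter.

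## A Related Work

### A.1 Generalization of LoRA

Jang et al. (2024) analyze the linearized model, and Kratsios et al. (2025) freeze one random factor. Arunan (2026) obtains excess risk of order $rd/N$ under local curvature assumptions. Shou & Lei (2026) bound population gradients in terms of the number of trainable entries. Nguyen-Chi et al. (2026) bound the Rademacher complexity of adapted attention layers by vector contraction. These works study clean data.

### A.2 Norm-Based Bounds

The bounds of Bartlett et al. (2017) and Edelman et al. (2022) involve $(2,1)$-norms. That norm can equal $\sqrt d$ for a rank-one matrix of unit Frobenius norm. Magen & Shamir (2023) show that a bounded Frobenius distance from a nonzero initialization does not give size-independent bounds for general Lipschitz heads. They prove such a bound for one smooth hidden layer, and Daniely & Granot (2024) treat one Lipschitz hidden layer. Theorem 4.2 covers low-rank updates at every depth, with attention and normalization.

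### A.3 Robust Learning

Montasser et al. (2019) discovered that robust learning can require predictors outside the hypothesis class. Theorem 5.1 exhibits this phenomenon for a cosine classifier with bounded norms and constant margin. Its use of a code is related to the construction of Feldman (2016). Montasser (2026) and Hanneke & Shaeiri (2026) obtain rates linear in the VC dimension by aggregating robust empirical risk minimizers.

### A.4 Sources of the Techniques

Line 4 of Algorithm 1 is the matrix exponentiated gradient update of Tsuda et al. (2005). We count updates as in online learning of quantum states (Aaronson et al., 2018). Montasser et al. (2021) combined a mistake bound and an attack oracle with sample compression (Littlestone & Warmuth, 1986), and we follow that approach. Our node types resemble the tensor programs of Yang (2019). The link between locally decodable codes and failures of uniform convergence appears in Briët et al. (2017).

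The new ingredients in our upper bounds are the reduction of a deep transformer to quadratic tests and the variance step that turns matched moments into working adapters.

## B Generalization Analysis

We first record the standard facts that we use, and then prove four lemmas.

**Proposition B.1.**

1. *(Golden–Thompson and Peierls.) For symmetric $Z,H$, we have $\operatorname{tr}e^{Z+H}\le\operatorname{tr}(e^Ze^H)$ and $\operatorname{tr}e^Z\ge\sum_ie^{Z_{ii}}$.*
2. *(Gaussian quadratic forms; see Boucheron et al., 2013, Example 2.12.) For symmetric $Q$, a standard Gaussian vector $G$, and $t>0$,*
$$\Pr\big[|G^\top QG-\operatorname{tr}Q|>2\|Q\|_F\sqrt t+2\|Q\|t\big]\le2e^{-t}.$$
3. *(Chernoff.) Let $Y$ be a sum of independent Bernoulli variables, and let $t>0$. With probability at least $1-e^{-t}$, we have $Y\ge\mathbb EY-\sqrt{2t\,\mathbb EY}$, and hence $\mathbb EY\le Y+\sqrt{2tY}+2t$.*
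4. *(Margin bound; see Anthony & Bartlett, 1999, Theorem 10.1.) Suppose a class of real functions has a sup-norm $\gamma/4$-cover of size at most $J$ on every list of $2N$ points. For $N$ i.i.d. points, with probability at least $1-\zeta$, every function $g$ in the class satisfies*
$$\Pr[g\le0]\le\widehat{\Pr}[g\le\gamma]+\sqrt{8\log(2J/\zeta)/N}.$$

**Lemma B.1 (Quadratic tests determine the logits).** *For every moment matrix $X$ and input $x$, there are a list $\mathcal T(X,x)$ of at most $S$ tests and numbers $\tilde f_y(X,x)$ with the following property. If $\theta\in\mathbb R^p$ passes all these tests at a tolerance $\tau$ with $\sqrt r\Lambda\tau\le1$, then*
$$|f_y(\theta;x)-\tilde f_y(X,x)|\le2\sqrt r\,\Lambda\tau\qquad\text{for all }y.$$

*Proof.* Let $P,Q$ be matrices of the same shape with $1+p$ columns. To *test the pair* $(P,Q)$ means to add
$$\frac{P^\top Q+Q^\top P}{2\|P\|\|Q\|}$$
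to the list. We add nothing if either matrix is zero. Passing gives
$$|\langle Pw,Qw\rangle-\operatorname{tr}(PXQ^\top)|\le\tau\|P\|\|Q\|.\tag{3}$$
Let $\bar w=Xe_0=(1,m)$. When $P$ is a row vector and $Q=e_0^\top$, (3) reads
$$|Pw-P\bar w|\le\tau\|P\|.\tag{4}$$

First test $(I,I)$. This gives $\|\theta\|^2\le1+\tau\le2$, so Assumption 4.2 applies to $\theta$. We also have $\|\bar w\|\le\sqrt2$, $\|w-\bar w\|\le3$, and $\|A_l\|,\|B_l\|\le2R\le\kappa$.

We assign to each node $v$ a matrix $V$ that depends only on $(X,x)$. All tests will also depend only on $(X,x)$. With $\lambda=2\kappa^2$, we prove by induction that every node of depth at most $j$ satisfies
$$\|V\|\le b_j:=\kappa\lambda^j,\qquad\|v-Vw\|\le E_j:=\sqrt r\,\tau\lambda^{2j}.\tag{5}$$
For a source, take $V=ve_0^\top$. Now suppose the inputs of a node satisfy (5) with $b=b_j\ge1$ and $E=E_j\le1$. We denote their matrices by the corresponding capital letters.

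*Frozen affine map.* Take $V=ce_0^\top+\sum_iW_iU_i$. Then $\|V\|\le\kappa b$ and $\|v-Vw\|\le\kappa E$.

*Activation.* Put $\bar u=U\bar w$ and
$$V=\sigma(\bar u)e_0^\top+\operatorname{diag}(\sigma'(\bar u))\,(U-\bar ue_0^\top).$$
Since $\|\bar u\|\le\sqrt2b$ and $\sigma(0)=0$, we have $\|V\|\le4\kappa b$. Test each row of $U$ paired with $e_0^\top$. By (4), the vector $z=Uw-\bar u$ satisfies $\|z\|_\infty\le\tau b$. It also satisfies $\|z\|\le3b$. Taylor's theorem in each coordinate gives
$$\|v-Vw\|\le\|\sigma(u)-\sigma(Uw)\|+\tfrac\kappa2\|z\|_\infty\|z\|\le\kappa E+2\kappa b^2\tau.$$

*Mixing.* Test every pair $(U_i',U_i'')$ that defines a score. Put $\bar s_i=\operatorname{tr}(U_i'XU_i''^\top)$ and $V=\sum_i\alpha_i(\bar s)U_i$, so that $\|V\|\le\kappa b$. We have
$$|s_i-\langle U_i'w,U_i''w\rangle|\le\kappa E+(\kappa+E)E\le3\kappa E.$$
Together with (3), this gives $\|s-\bar s\|_\infty\le3\kappa E+b^2\tau$. Therefore
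$$\|v-Vw\|\le\kappa\|\alpha(s)-\alpha(\bar s)\|_1+E\|\alpha(\bar s)\|_1\le4\kappa^3E+\kappa^2b^2\tau.$$

*Adapter.* For $i\le r$, let $P_i$ be the linear map that sends $w$ to the $i$th row of $A_l$, so that $\|P_i\|=R$. Test the pairs $(P_i,U)$, and put $\bar s_i=\operatorname{tr}(P_iXU^\top)$. For $\theta'\sim\mu_X$ and $w'=(1,\theta')$, we have $\bar s=\mathbb E[A_l(\theta')Uw']$. Hence
$$\|\bar s\|\le Rb\,\mathbb E\|w'\|^2=2Rb\le\kappa b.$$
Let $V$ be the linear map $w\mapsto B_l(\theta)\bar s$. Then $\|V\|\le R\|\bar s\|\le\kappa^2b$. By (3),
$$\|v-Vw\|\le\|B_l\|\big(\|A_l\|E+\|A_lUw-\bar s\|\big)\le\kappa^2E+\kappa^2\sqrt r\,b\tau.$$

Since $\kappa\ge2$, all four cases give $\|V\|\le\lambda b_j=b_{j+1}$ and
$$\|v-Vw\|\le4\kappa^3E_j+\kappa^2\sqrt r\,b_j^2\tau=(4\kappa^3+\kappa^4)E_j\le E_{j+1}.$$
This proves (5).

Finally, for each logit node test $(V_y,e_0^\top)$, and set $\tilde f_y=V_y\bar w$. By (4) and (5),
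$$|f_y-\tilde f_y|\le E_L+b_L\tau\le2\sqrt r\Lambda\tau.$$
The number of tests is at most $S$ by the definition of the size. ∎

**Lemma B.2 (Few updates).** *Every matrix $X$ in Algorithm 1 is a moment matrix. The algorithm makes at most $T=\lfloor16\tau^{-2}\log(4p)\rfloor$ updates.*

*Proof.* By Peierls' inequality, (1) is at least $e^{Z_{00}+a}+e^{Z_{11}+b}-a-b$. It is therefore coercive and has a minimizer. Its first-order conditions say that $X=e^{\mathcal P(Z)}$ satisfies $\langle\Pi,X\rangle=\langle I-\Pi,X\rangle=1$. The initial matrix $\operatorname{diag}(1,I_p/p)$ is also a moment matrix.

Consider the potential
$$\Psi(Z)=\operatorname{tr}e^Z-\hat w^\top Z\hat w.$$
Initially $\Psi=2+\log p$. Since $\|\hat w\|^2=2$, we always have
$$\Psi(Z)\ge e^{\lambda_{\max}(Z)}-2\lambda_{\max}(Z)\ge2-2\log2.$$
The total decrease is thus at most $\log(4p)$.

Because $\hat w^\top\Pi\hat w=\hat w^\top(I-\Pi)\hat w=1$, minimizing (1) also minimizes $\Psi(Z+a\Pi+b(I-\Pi))$. Hence $\Psi(\mathcal P(Z))\le\Psi(Z)$.

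For symmetric $H$ with $\|H\|\le1$, we have $e^H\preceq I+H+H^2$. The Golden–Thompson inequality then gives
$$\Psi(Z)-\Psi(Z+H)\ge\hat w^\top H\hat w-\langle H,X\rangle-\langle H^2,X\rangle.\tag{6}$$
In line 4, $H=\pm\frac\tau4M$, and the right side of (6) is at least $\tau^2/4-\tau^2/8=\tau^2/8$.

In line 5, put $\nu=\|\Sigma\|>2\tau^2$. Then $q^\top Xq=\nu$ and $\|q\|^2\le2$. The adapter has passed $M_\omega$, so
$$(q^\top\hat w)^2=\langle\omega,\hat\theta-m\rangle^2\le\tau^2<\nu/2.$$
For $H=-\frac18qq^\top$, the right side of (6) is at least $\nu/16-\nu/32\ge\tau^2/16$.

Every update therefore lowers $\Psi$ by at least $\tau^2/16$, which proves the bound. ∎

**Lemma B.3 (Random adapters pass).** *Let $X$ be a moment matrix with $\|\Sigma\|\le2\tau^2$, and let $t>0$ satisfy $\tau\sqrt t\le1/8$. A draw $\theta\sim\mu_X$ passes any fixed test $M$ at tolerance $9\tau\sqrt t$ with probability at least $1-4e^{-t}$.*

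*Proof.* Write $w=\bar w+(0,\Sigma^{1/2}G)$ with $G$ standard Gaussian. Let $M'$ be the lower right $p\times p$ block of $M$, and put $Q=\Sigma^{1/2}M'\Sigma^{1/2}$. Then
$$w^\top Mw-\langle M,X\rangle=2\big\langle M\bar w,(0,\Sigma^{1/2}G)\big\rangle+\big(G^\top QG-\operatorname{tr}Q\big).$$
The first term is a centered Gaussian with variance at most $4\|\bar w\|^2\|\Sigma\|\le16\tau^2$. Its absolute value exceeds $4\tau\sqrt{2t}$ with probability at most $2e^{-t}$.

For the second term, $\|Q\|\le2\tau^2$ and
$$\|Q\|_F^2=\operatorname{tr}(M'\Sigma M'\Sigma)\le\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\le2\tau^2.$$
By Proposition B.1(2), its absolute value exceeds $2\tau\sqrt{2t}+4\tau^2t$ with probability at most $2e^{-t}$. The two thresholds sum to at most $(6\sqrt2+\frac12)\tau\sqrt t\le9\tau\sqrt t$. ∎

**Lemma B.4 (Compression).** *Fix $\mathcal A$ and $\tau$. For each support set, the outputs of Algorithm 1 over all unit vectors $\hat\theta$ lie in a family of at most $(4NS)^T$ distributions. Let $\Gamma\ge T\log(4NS)+\log(1/\zeta)$. With probability at least $1-\zeta$, every $\mu$ in this family satisfies*
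$$\operatorname{err}_{\mathcal A}(\mu)\le\hat e(\mu)+\sqrt{2\hat e(\mu)\Gamma/N}+3\Gamma/N,$$
*where $\hat e(\mu)$ is the fraction of indices $i$ for which $\mu$ fails at $(x_i+\mathcal A(\mu,\xi_i),y_i)$.*

*Proof.* Record each update by one symbol. An update from $\mathcal T(X,z_i)$ is recorded by the index $i$, the position of the test in its list, and the sign. Three more symbols record $+M_\omega$, $-M_\omega$ and line 5. One blank symbol pads the record to length $T$. The alphabet has at most $2NS+4\le4NS$ symbols.

Any word of length $T$ can be replayed from the initial $Z$, treating an invalid position as a blank. The replay does not need $\hat\theta$, because $\mathcal P$, $\omega$, $\mathcal A$ and $\mathcal T$ do not depend on it. The resulting distribution depends only on the word and on the examples that the word names. These distributions form the family.

Fix a word, let $\mathcal I$ be the set of indices that it names, and condition on the corresponding examples. Then $\mu$ is fixed, and its failure indicators on the remaining attacked examples are independent. Their sum $Y$ satisfies
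$$Y\le N\hat e(\mu),\qquad N\operatorname{err}_{\mathcal A}(\mu)\le\mathbb EY+|\mathcal I|\le\mathbb EY+\Gamma.$$
Apply Proposition B.1(3) with $t=\Gamma$, and take a union bound over the words. ∎

**Proof of Theorem 4.1.** Put $t=\log(4NS)\ge1$. Since $p\le S$, Lemma B.2 gives
$$T\le25600\,r\Lambda^2\gamma^{-2}t^2.$$
Thus $T\le\Gamma$ and Lemma B.4 applies. It remains to show that the output satisfies $\hat e(\mu)\le\widehat{\operatorname{err}}_\gamma(\hat\theta)$.

Let $X$ be the final moment matrix, and fix $i$. At termination, $\hat\theta$ passes $\mathcal T(X,z_i)$ at tolerance $\tau$, and $\|\Sigma\|\le2\tau^2$. Our choice of $\tau$ gives $\tau\sqrt t\le1/8$. By Lemma B.3, a draw $\theta\sim\mu$ passes the same list at tolerance $9\tau\sqrt t$ with probability at least
$$1-4Se^{-t}=1-1/N.$$
Both tolerances meet the condition of Lemma B.1, since $9\sqrt r\Lambda\tau\sqrt t=9\gamma/40\le1$. Comparing both adapters with $\tilde f_y(X,z_i)$, we obtain on this event
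$$\max_y|f_y(\theta;z_i)-f_y(\hat\theta;z_i)|\le2\sqrt r\Lambda\big(\tau+9\tau\sqrt t\big)\le\gamma/2.$$
Their margins therefore differ by at most $\gamma$. If $g(\hat\theta;z_i,y_i)>\gamma$, then $\mu$ does not fail at $(z_i,y_i)$. Since $z_i\in x_i+\Delta$, this proves $\hat e(\mu)\le\widehat{\operatorname{err}}_\gamma(\hat\theta)$. ∎

**Proof of Theorem 4.2.** Fix $2N$ labeled points and a unit vector $\theta$. Run Algorithm 1 on them with $\hat\theta=\theta$, $\mathcal A=0$ and $\tau=\gamma/(16\Lambda\sqrt r)$. By Lemma B.1, the margins computed from the final $\tilde f(X,\cdot)$ are within $4\sqrt r\Lambda\tau=\gamma/4$ of the margins of $\theta$ at all $2N$ points.

By Lemmas B.2 and B.4, at most $(8NS)^T$ final matrices occur as $\theta$ varies, where $T\le4096\,r\Lambda^2\gamma^{-2}\log(4p)$. They give a $\gamma/4$-cover of the margin functions on these points. Proposition B.1(4) completes the proof. ∎

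## C Lower Bounds

**Proof of Theorem 5.1.** We use asymptotically good codes with efficient decoding (Justesen, 1972), padded to any large length. For an absolute constant $\rho\in(0,1/2)$, they provide an integer $k\in[\rho d,d]$, codewords $c_b\in\{\pm d^{-1/2}\}^d$ indexed by $b\in\mathbb F_2^k$, and a polynomial-time decoder that corrects $\rho d$ sign errors. For $v\in\mathbb R^{d+1}$, let $\operatorname{Dec}(v)\in\mathbb F_2^k$ be the decoder's output on the signs of the first $d$ coordinates of $v$. We set $\operatorname{sign}(0)=1$ and use a default output if decoding fails.

*Text encoder.* The adapted matrix is $W=W_0+BA$ with $W_0=0$, and $R=\sqrt2$. The two prompts supply a fixed unit vector $h_1\in\mathbb R^d$ and $h_2=0$. Their embeddings are the normalizations of $(Wh_1,1,0)$ and $(Wh_2,0,1)$. These have the forms $(t,0)$ and $(0,1)$, where $t\in\mathbb R^{d+1}$ is a unit vector that depends on $W$.

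*Image encoder.* The encoder rounds the first $k+2$ pixels to bits. It reads them as a class bit, a vector $s\in\mathbb F_2^k$ and a bit $\beta$. From the remaining $d+1$ pixels $x'$, it forms $v$ by projecting $(x'-\frac12\mathbf 1)/\epsilon$ onto the unit ball.

- If the class bit indicates class 1, it outputs the basis vector $e_{d+1}\in\mathbb R^{d+2}$.
- Otherwise, it replaces $v$ by $0$ when $\langle s,\operatorname{Dec}(v)\rangle=\beta$ over $\mathbb F_2$. It then outputs the normalization of $(v,1-\rho/8)$.

The image embedding is a source node. The text vectors have norm at least $1$, so their normalization is a mixing node with $\alpha(s)=\max\{s,1\}^{-1/2}$. Both assumptions hold with absolute constants and $S=O(d)$.

*Distributions.* Under $\mathcal D_b$, the class and $s$ are independent and uniform, $\beta=\langle s,b\rangle$, and $x'=\frac12\mathbf 1$. Since $\epsilon<1/2$, an attack cannot change the rounded bits.

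*A robust adapter exists.* Take $B=c_b$ and $A=h_1^\top$, so that $t=(c_b,1)/\sqrt2$. Class 1 has margin $1/\sqrt2$.

For class 2, suppose $\|v\|\le1$ and $\langle v,t\rangle\ge1-\rho/4$. Then $\|v-t\|^2\le\rho/2$. Each sign error contributes at least $1/(2d)$ to this squared distance, so there are at most $\rho d$ errors. Hence $\operatorname{Dec}(v)=b$, and the encoder replaces $v$ by $0$. The vector that the encoder uses therefore always satisfies $\langle v,t\rangle<1-\rho/4$. The margin is at least $\rho/(8\sqrt2)>\gamma_0:=\rho/12$.

*A single matrix fails.* Given any $W$, put $\hat b=\operatorname{Dec}(t)$. If $\hat b\ne b$, then $\langle s,\hat b\rangle\ne\beta$ for half of the class-2 examples. On those examples, the perturbation $(0,\epsilon t)\in\Delta$ produces $v=t$, and the encoder keeps it. The two logits are then proportional to $1$ and $1-\rho/8$, so the prediction is wrong. The robust error is at least $1/4$.

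Finally, draw $b$ uniformly. Given $N$ examples, $b$ is uniform on an affine subspace of dimension at least $k-N$. Thus $\Pr[\hat b=b]\le2^{N-k}$ for every learner, and the same bound holds for some fixed $b$. Taking $c=\rho/2$ completes the proof. ∎

**Proof of Proposition 5.1.** We use the locally decodable codes of Efremenko (2012), written over $\mathbb F_2$ and in the matching form of Katz & Trevisan (2000). There are absolute constants $q_0,c_0>0$ and linear codes $C:\mathbb F_2^k\to\mathbb F_2^d$ with
$$d\le\exp\exp O\big(\sqrt{\log k\log\log k}\big)$$
that have the following property. For each $i\le k$, there are $J=\lceil c_0d\rceil$ disjoint sets, each of at most $q_0$ coordinates, such that the parity of $C(a)$ on each set equals $a_i$ for every message $a$.

The inputs are the indices $i\le k$, and $R=\sqrt2$. The model performs four steps:

1. It computes $u=BAh$ for a fixed unit vector $h$.
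2. It sums $u$ over each of the $J$ sets belonging to $i$. This map has norm at most $\sqrt{q_0}$.
3. It applies $\sigma(z)=d^{-1/2}\sin^2(\pi\sqrt d\,z/2)$, which satisfies $\sigma(0)=0$ and $|\sigma'|\le\pi/2$.
4. It multiplies the sum of the resulting coordinates by $\sqrt d/J$ to obtain $f_1$, and sets $f_2=1-f_1$. The linear parts of these maps have norm at most $c_0^{-1/2}$.

All conditions except the bound on $\sigma''$ hold with absolute constants, and $S=O(d)$.

Take $A=h^\top$ and $B=C(a)/\sqrt d$, reading $C(a)$ as a vector of zeros and ones. For every integer $j$, we have $\sigma(j/\sqrt d)=(j\bmod2)/\sqrt d$. Hence $f_1=a_i$ on input $i$, and every labeling of the $k$ inputs is realized with margin $1$.

Choose the labeling uniformly, and sample inputs uniformly. After $N\le k/2$ examples, at least half of the inputs are unseen, and any predictor errs on each of them with probability at least $1/2$. The expected error is at least $1/4$ on average over labelings, and hence for some fixed labeling. ∎
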